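\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\conv}{conv}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathrm{err}}

\title{The optimal error of efficient imitation of a noisy expert\\ in multi-objective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
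\maketitle

\begin{abstract}
We determine how well a learner with polynomially many solver calls can imitate the actions of a noisy and imperfect expert, for arbitrary compact feasible sets and a randomly perturbed expert weight. A reweighted form of Wasserstein inverse reinforcement learning is optimal, up to absolute constants, at all scales of error simultaneously. Its mean squared error after $N$ demonstrations has order $N^{-1/3}$.

Moreover, we prove that $e^{cd}$ solver calls in dimension $d$ give no improvement, although exhaustive search attains $N^{-1}$ up to a logarithm. Under a standard cryptographic assumption, the exponent $1/3$ is also optimal for explicitly given shortest path problems.
\end{abstract}

\section{Introduction}

A planner who makes schedules or routes with an optimization solver has to weigh several objectives against each other. Inverse reinforcement learning \cite{NR} tries to read the weights off the past decisions of an expert. Such records are seldom exact. They contain measurement errors, and the expert need not follow any weight exactly.

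Wasserstein inverse reinforcement learning (WIRL) starts from the Wasserstein distance between learner and expert and replaces the Lipschitz critics in its dual form by linear ones. What remains is a subgradient method that only needs the solver. Kitaoka and Eto \cite{KE} proved that, for an exactly optimal expert, the subgradient vanishes if and only if every action is imitated. They asked what happens to the actions when no weight represents the expert.

The same difficulty is known in inverse optimization with noisy data. Least squares is consistent, but it is not convex, and the general algorithm for it enumerates the weights \cite{ASS}. Convex methods control reward values, and two actions with almost the same reward may be far apart. Li et al.\ \cite{Li} bound the error in the actions when the feasible set is a ball, and leave general feasible sets open.

In this paper, we find the optimal error of efficient learners for general feasible sets, including those of linear and integer programs. We assume no margin and no curvature. As in smoothed analysis \cite{ST}, the expert's weight is an arbitrary vector plus a Gaussian perturbation with standard deviation $\sigma$. We will see that efficient imitation is impossible without the perturbation. Let $w$ bound the Gaussian width of the feasible sets, let $\nu\ge1$ be the noise level, and let $\eta$ bound the mean distance of the expert's actions from the optimal ones. Put
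\begin{equation}\label{eq:p}
L:=\frac w\sigma,\qquad r:=\frac{\nu}{\sqrt N},\qquad
p(\delta):=\Big(\frac{Lr}{\delta^2}\Big)^{2/3}+\Big(\frac{L\eta}{\delta^2}\Big)^{1/2}.
\end{equation}
We prove that \emph{the optimal probability of missing the expert's action by $\delta$ or more is $\min\{1,p(\delta)\}$, up to absolute constants, and that one algorithm attains it for all $\delta$ at once}. This holds for all $\delta$ below an absolute constant and for every budget of solver calls between a fixed polynomial and $e^{cd}$. The optimal $q$-th moment of the error turns out to have order
\begin{equation}\label{eq:moments}
\min\Big\{1,\ (Lr)^{\min\{q/2,\,2/3\}}+(L\eta)^{\min\{q/2,\,1/2\}}\Big\},
\end{equation}
with no logarithmic factor, even at the transition $q=4/3$. For $q=1$ this shows that WIRL is optimal in the Wasserstein distance. For $q=2$ and $\eta=0$, an efficient learner needs $\Theta(L^2\nu^2/\varepsilon^{3})$ demonstrations to reach mean squared error $\varepsilon$, whereas enumeration needs $\widetilde O((\nu^2+d)/\varepsilon)$.

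The model is set up in \S\ref{sec:model}. In \S\ref{sec:W} we analyze WIRL. In \S\ref{sec:upper} we give the reweighted algorithm, whose analysis rests on a coarea inequality for the heat flow of a support function. In \S\ref{sec:lower} we prove the matching lower bound, which is unconditional, and in \S\ref{sec:paths} we transfer it to path problems. Enumeration is treated in \S\ref{sec:ls}.

\section{Multi-objective optimization with a noisy expert}\label{sec:model}

Let $B$ be the closed unit ball of $\R^d$ and $G$ a standard Gaussian vector. Constants $c,C>0$ are absolute unless stated otherwise. Each state $s$ has a nonempty compact set $A(s)\subset B$ of actions, written $h(X(s))$ in \cite{KE}. As there, the \emph{solver} $a(\phi,s)$ is the lexicographically least maximizer of $\phi\cdot a$ over $A(s)$. All maps are assumed measurable. We write
\[
\gap_s(\phi,a):=\phi\cdot(a(\phi,s)-a),\qquad w(A):=\E\max_{a\in A}G\cdot a .
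\]

\begin{definition}\label{def:model}
Fix $d,N\ge1$, $1\le w\le\sqrt d$, $0<\sigma\le d^{-1/2}$, $\nu\ge1$ and $\eta\ge0$. An \emph{instance} consists of a distribution $\mu$ of states, sets $A(s)$ with $\E_{s\sim\mu}w(A(s))\le w$, a vector $\bar\phi\in B$, and a map $\tilde a(\phi,s)\in B$. The expert's weight is
\[
\phi_0:=\bar\phi+\sigma Z\in\Phi:=3B,
\]
where $Z$ is standard Gaussian conditioned on $\|Z\|\le2\sqrt d$. We require $\E\|\tilde a(\phi_0,s)-a(\phi_0,s)\|\le\eta$. The demonstrations are
\[
s^{(n)}\sim\mu,\qquad a^{(n)}=\tilde a(\phi_0,s^{(n)})+\xi^{(n)},\qquad \xi^{(n)}\sim\mathcal N(0,\nu^2I/d),\qquad n=1,\dots,N,
\]
where $Z$, the states and the noise vectors are independent.

A \emph{learner with $Q$ calls} is a randomized procedure that knows the parameters, receives the demonstrations and a fresh state $s\sim\mu$, evaluates the solver at most $Q$ times at weights and states of its choice, and outputs $\hat a\in B$. Its error is $\err:=\|\hat a-a(\phi_0,s)\|$. For a nondecreasing loss $\ell\colon[0,2]\to[0,\infty)$ with $\ell(0)=0$, put
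\[
R_\ell(Q):=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \E\,\ell(\err).
\]
\end{definition}

The choice $w=\sqrt d$ puts no restriction on the sets, and we always have $L\ge\sqrt d$. Our algorithms output a weight, while our lower bounds allow any predictor. In \S\ref{sec:W} and \S\ref{sec:upper} the noise is used only through $\E\xi^{(n)}=0$ and $\E\|\xi^{(n)}\|^2\le\nu^2$.

\begin{remark}\label{rem:W}
Fix $\phi_0$ and the outcome of training. The Wasserstein distance between the laws of $(s,\hat a)$ and $(s,a(\phi_0,s))$ is at most the mean error, by coupling equal states. Equality holds if distinct states are at distance at least $2$, because $(s,a)\mapsto\|a-a(\phi_0,s)\|$ is then a $1$-Lipschitz critic. The instances in our lower bounds have finitely many states, which can be placed in this way.
\end{remark}

\section{Imitation concerning the Wasserstein distance}\label{sec:W}

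We run the update of \cite[Algorithm 1]{KE} with one demonstration per step and return a random iterate.

\begin{proposition}\label{prop:wirl}
Let $\phi_1=0$ and $\phi_{n+1}=\Proj_\Phi\big(\phi_n-\alpha(a(\phi_n,s^{(n)})-a^{(n)})\big)$ with $\alpha=1/(\nu\sqrt N)$. Output $a(\phi_n,s)$ for a uniformly random $n\in\{1,\dots,N\}$. Then $\E\,\err\le25\sqrt{L(r+\eta)}$.
\end{proposition}

The next three lemmas are also used in \S\ref{sec:upper}. The first is the usual estimate for online gradient descent \cite{Zin,BMPS}.

\begin{lemma}\label{lem:sgd}
Let $\phi_1=0$ and $\phi_{n+1}=\Proj_\Phi(\phi_n-\alpha\omega_n(b_n-a^{(n)}))$, where $\omega_n\in[0,\omega_{\max}]$ and $b_n\in B$ are computed from $\phi_n$, $s^{(n)}$ and fresh randomness. For uniformly random $n$,
\[
\E\big[\omega_n(b_n-a(\phi_0,s^{(n)}))\cdot(\phi_n-\phi_0)\big]\le\frac{9}{2\alpha N}+\frac52\alpha\nu^2\,\E\,\omega_n^2+6\eta\,\omega_{\max}.
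\]
\end{lemma}

\begin{proof}
Put $g_n=\omega_n(b_n-a^{(n)})$. Projection does not increase the distance to $\phi_0$, so
\[
2\alpha\, g_n\cdot(\phi_n-\phi_0)\le\|\phi_n-\phi_0\|^2-\|\phi_{n+1}-\phi_0\|^2+\alpha^2\|g_n\|^2 .
\]
Sum over $n$, and use $\|\phi_0\|\le3$ and $\E\|g_n\|^2\le(4+\nu^2)\E\omega_n^2\le5\nu^2\E\omega_n^2$. On the left, the term containing $\xi^{(n)}$ has mean zero. Replacing $\tilde a(\phi_0,s^{(n)})$ by $a(\phi_0,s^{(n)})$ costs at most $6\eta\omega_{\max}$, because $\|\phi_n-\phi_0\|\le6$.
\end{proof}

We smooth the optimal value by a Gaussian of scale $t$, as in \cite{ALST,Ber}:
\[
H_s(\phi,t):=\E\max_{a\in A(s)}(\phi+tG)\cdot a,\qquad
D_s(\phi,t):=\partial_tH_s(\phi,t)=\E\,[G\cdot a(\phi+tG,s)] .
\]
The function $H_s$ is jointly convex in $(\phi,t)$ and smooth for $t>0$. Its gradient $\nabla_\phi H_s=\E\,a(\phi+tG,s)$ lies in $\conv A(s)$, and the heat equation reads $D_s=t\,\Delta_\phi H_s$. In particular $D_s$ is nondecreasing in $t$, and
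\begin{equation}\label{eq:HD}
0\le D_s\le\sqrt d,\qquad H_s(\phi,t)\le\phi\cdot a(\phi,s)+tD_s(\phi,t).
\end{equation}
One may regard $D_s(\phi,t)$ as the instability of the solver at scale $t$.

\begin{lemma}\label{lem:basic}
For $a\in A(s)$, weights $\phi,\phi'$ and $t>0$,
\begin{align}
t\|a-a(\phi,s)\|&\le3\gap_s(\phi,a)+3tD_s(\phi,t),\label{eq:dist}\\
\big(\E\,a(\phi+tG,s)-a(\phi',s)\big)\cdot(\phi-\phi')&\ge-tD_s(\phi,t)+4t\big(D_s(\phi,t)-D_s(\phi',4t)\big)_+ .\label{eq:cut}
\end{align}
\end{lemma}

\begin{proof}
Keeping only $a$ and $a(\phi,s)$ in the maximum gives
\[
H_s(\phi,t)\ge\phi\cdot a+t\,\E\max\{G\cdot a,\,G\cdot a(\phi,s)\}=\phi\cdot a+t\|a-a(\phi,s)\|/\sqrt{2\pi}.
\]
Together with \eqref{eq:HD}, this proves \eqref{eq:dist}.

Write $a_G=a(\phi+tG,s)$ and $a'=a(\phi',s)$. From $(\phi+tG)\cdot(a_G-a')\ge0$ we get $\phi\cdot(\E a_G-a')\ge-tD_s(\phi,t)$. From $\E[(\phi'+4tG)\cdot a_G]\le H_s(\phi',4t)$ and \eqref{eq:HD} we get
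\[
\phi'\cdot(a'-\E a_G)\ge4t\big(D_s(\phi,t)-D_s(\phi',4t)\big).
\]
The left side is also nonnegative. Adding the two bounds proves \eqref{eq:cut}.
\end{proof}

\begin{lemma}\label{lem:div}
If $V\colon\R^d\to\conv A(s)$ is smooth and $\dv V\ge0$, then $\E\dv V(\phi_0)\le\frac43w(A(s))/\sigma$. In particular, for $s\sim\mu$ we have $\E D_s(\phi_0,t)\le\frac43Lt$.
\end{lemma}

\begin{proof}
Gaussian integration by parts gives
\[
\E\dv V(\bar\phi+\sigma G)=\sigma^{-1}\E[G\cdot V(\bar\phi+\sigma G)]\le w(A(s))/\sigma .
\]
It is justified by smooth cutoffs increasing to $1$, since $V$ is bounded and $\dv V\ge0$. The event $\|G\|\le2\sqrt d$ has probability at least $3/4$, which gives the first claim. For the second take $V=\nabla_\phi H_s(\cdot,t)$, whose divergence is $D_s/t$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:wirl}}]
Apply Lemma \ref{lem:sgd} with $\omega_n=1$ and $b_n=a(\phi_n,s^{(n)})$. Since $(b_n-a(\phi_0,s^{(n)}))\cdot\phi_n\ge0$, we get $\E\gap_{s^{(n)}}(\phi_0,b_n)\le7r+6\eta$. The state $s^{(n)}$ is independent of $(\phi_0,\phi_n)$, so it may stand for the fresh state. By \eqref{eq:dist} at $\phi_0$ and Lemma \ref{lem:div}, $\E\,\err\le21(r+\eta)/t+4Lt$. Take $t=\sqrt{(r+\eta)/L}$.
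\end{proof}

\section{Imitation concerning every loss}\label{sec:upper}

Proposition \ref{prop:wirl} bounds the probability of a large error only by $O(N^{-1/4})$. To do better, we give more weight to the states at which the solver is unstable. Put $\Psi:=1/p$, with $\Psi(0)=0$, and
\[
\tau(\delta):=\frac{\delta p(\delta)}L=\tau_1\delta^{-1/3}+\tau_2,\qquad \tau_1:=(r^2/L)^{1/3},\quad\tau_2:=(\eta/L)^{1/2}.
\]
Define
\[
\gamma(t,\delta):=\frac{\delta\,\tau(\delta)}{Lt^2}\quad\text{if $\delta>0$ and $\tau(\delta)\le t$},\qquad\gamma(t,\delta):=0\quad\text{otherwise}.
\]
The functions $\Psi$ and $\gamma(t,\cdot)$ are nondecreasing, and $\Psi(\lambda\delta)\le\lambda^{4/3}\Psi(\delta)$ for $\lambda\ge1$.

If $p(1)>1$, every learner has $\Psi(\err)\le2^{4/3}$, and we let the algorithm return $\phi_1$. Otherwise define $\delta_0\le1$ by $p(\delta_0)=1$, and put
\[
t_j:=2^j\tau(1),\qquad J:=\lceil\log_2(1/t_0)\rceil,\qquad M:=\big\lceil d(J+1)/(\delta_0^2t_0)\big\rceil .
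\]

\begin{algorithm}[ht]
\caption{Reweighted WIRL}\label{alg}
\begin{algorithmic}[1]
\STATE $\phi_1\leftarrow0$
\FOR{$n=1,\dots,N$}
\STATE for $0\le j\le J$, let $\hat D_j$ be the mean of $M$ independent copies of $G\cdot a(\phi_n+t_jG,s^{(n)})$, clipped to $[0,\sqrt d]$
\STATE $\Gamma\leftarrow\max\{\gamma(t_j,\hat D_j):\hat D_j\ge2\delta_0\}$, where $\max\emptyset=0$
\STATE if $\Gamma>0$, let $(t,\hat D)$ be a maximizing pair and $\Omega'\leftarrow\Gamma/(t\hat D)$; otherwise $t\leftarrow t_0$ and $\Omega'\leftarrow0$
\STATE $\Omega\leftarrow\min\{\sqrt{1+\Gamma}/r,\ 1/\eta\}$, where $1/0=\infty$
\STATE $g_n\leftarrow\Omega\,\big(a(\phi_n,s^{(n)})-a^{(n)}\big)+\Omega'\big(a(\phi_n+tG,s^{(n)})-a^{(n)}\big)$, with a fresh $G$
\STATE $\phi_{n+1}\leftarrow\Proj_\Phi\big(\phi_n-g_n/(40N)\big)$
\ENDFOR
\RETURN $\phi_n$ for a uniformly random $n\in\{1,\dots,N\}$
\end{algorithmic}
\end{algorithm}

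\begin{theorem}\label{thm:upper}
Algorithm \ref{alg} makes $O(dN^2\log^2(2N))$ solver calls, and on every instance the action $a(\phi_n,s)$ satisfies
\[
\E\,\Psi(\err)\le C .
\]
Consequently, for every loss $\ell$ we have $\E\,\ell(\err)\le C\sup_{0<\delta\le2}\ell(\delta)\min\{1,p(\delta)\}$.
\end{theorem}

For $\eta=0$ the theorem says $\E\,\err^{4/3}\le C(L\nu)^{2/3}N^{-1/3}$. A large weight $\Omega$ amplifies the noise. The term with $\Omega'$ pays for this, since it moves $\phi_n$ towards $\phi_0$ whenever the solver is much less stable at $\phi_n$ than at $\phi_0$. We therefore need to bound the instability at $\phi_0$ over all scales. Summing Lemma \ref{lem:div} over the scales would lose a logarithm, and the following coarea inequality avoids the loss.

\begin{lemma}\label{lem:coarea}
For $s\sim\mu$ and every measurable $F\colon[0,\infty)\to[0,\infty)$,
\[
\E\int_0^\infty\frac{D_s(\phi_0,t)}t\,F\big(t^3D_s(\phi_0,t)\big)\frac{dt}t\ \le\ \frac{4L}9\int_0^\infty F(y)\frac{dy}y .
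\]
\end{lemma}

\begin{proof}
Fix $s$ and drop it from the notation. If $A$ is a point then $D=0$. Otherwise $H(\cdot,0)$ is convex and not affine, so its Laplacian is a nonzero positive measure, and $D>0$ everywhere. Write $D_t=\partial_tD\ge0$. For fixed $\phi$, the function $t^3D(\phi,t)$ increases from $0$ to $\infty$, with derivative $t^2(3D+tD_t)>0$. Hence the equation $t^3D(\phi,t)=y$ defines a smooth function $t=t(\phi,y)$, and
\[
\nabla_\phi t=-\frac{t\,\nabla_\phi D}{3D+tD_t},\qquad\frac{\partial\log t}{\partial\log y}=\frac D{3D+tD_t}.
\]
Consider the field $V_y(\phi):=(\nabla_\phi H)(\phi,t(\phi,y))\in\conv A$. Joint convexity of $H$ gives $(\partial_iD)^2\le D_t\,\partial_i^2H$ for each coordinate $i$. Summing and using the heat equation, we obtain $\|\nabla_\phi D\|^2\le D_tD/t$. Therefore
\[
\dv V_y=\frac Dt-\frac{t\|\nabla_\phi D\|^2}{3D+tD_t}\ \ge\ \frac Dt\cdot\frac{3D}{3D+tD_t}=3\,\frac Dt\,\frac{\partial\log t}{\partial\log y}\ \ge0 .
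\]
Apply Lemma \ref{lem:div} to $V_y$ and integrate against $F(y)\,dy/y$. Then change the variable from $y$ to $t$ for each fixed $\phi_0$, and average over $s$.
\end{proof}

\begin{lemma}\label{lem:Y}
The variable $Y:=\sup_{t>0}\gamma\big(t,4D_s(\phi_0,4t)\big)$ satisfies $\E Y\le C$.
\end{lemma}

\begin{proof}
Write $D(u)=D_s(\phi_0,u)$. Let $\delta=4D(4t)$ and suppose $\gamma(t,\delta)>0$, so that $t^3\delta\ge\tau_1^3$ and $t\ge\tau_2$. For $u\in[4t,8t]$ we have $\delta\le4D(u)$. Hence $u^3D(u)\ge\tau_1^3$, $u\ge\tau_2$, and
\[
\gamma(t,\delta)\le256\,\frac{\tau_1D(u)^{2/3}+\tau_2D(u)}{Lu^2}.
\]
Put $F(y)=\tau_1y^{-1/3}$ for $y\ge\tau_1^3$ and $F(y)=0$ otherwise. Averaging over $u$ gives
\[
Y\le\frac CL\int_0^\infty\frac{D(u)}uF(u^3D(u))\frac{du}u+\frac CL\int_{\tau_2}^\infty\frac{\tau_2D(u)}{u^2}\frac{du}u .
\]
Since $\int F(y)\,dy/y=3$, Lemma \ref{lem:coarea} bounds the mean of the first term. The mean of the second is bounded because $\E D(u)\le\frac43Lu$.
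\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
We may assume $p(1)\le1$, so that $Lr\le1$ and $L\eta\le1$. Then $t_0\ge r\ge N^{-1/2}$ and $\delta_0^2\ge Lr\ge N^{-1/2}$, which gives the number of calls.

We have $L\delta\tau(\delta)^3\ge r^2$ and $L\tau(\delta)^2\ge\eta$. Therefore
\begin{equation}\label{eq:weight}
\tau(\delta)\le t\quad\Longrightarrow\quad\frac1{L\tau(\delta)t}\le\min\Big\{\frac{\sqrt{\gamma(t,\delta)}}r,\ \frac1\eta\Big\}.
\end{equation}
In particular, if $\Gamma>0$ then $\Omega'=\tau(\hat D)/(Lt^3)\le1/(L\tau(\hat D)t)\le\Omega$.

Consider a uniformly random step $n$. Write $s=s^{(n)}$ and $a^*=a(\phi_0,s)$, and put
\[
e=\|a(\phi_n,s)-a^*\|,\qquad S=\gap_s(\phi_n,a^*),\qquad X=\big(\E_G\,a(\phi_n+tG,s)-a^*\big)\cdot(\phi_n-\phi_0).
\]
The variable $e$ has the law of $\err$, and $(a(\phi_n,s)-a^*)\cdot(\phi_n-\phi_0)\ge S\ge0$. Lemma \ref{lem:sgd} applies with $\omega_n=\Omega+\Omega'\le2\Omega$. Since $\nu^2\Omega^2\le N(1+\Gamma)$ and $\eta\Omega\le1$, it gives
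\begin{equation}\label{eq:progress}
\E[\Omega S+\Omega'X]\le192+\tfrac14(1+\E\Gamma).
\end{equation}
Let $\mathcal E$ be the event that $|\hat D_j-D_s(\phi_n,t_j)|\le\delta_0$ for all $j$. Each sample has variance at most $d$, so Chebyshev's inequality gives $\Prob(\mathcal E^c)\le t_0$.

\emph{Step 1: $\E[\Omega S+\Gamma]\le C$.}
We claim that $\Omega'X\ge\Gamma/2-2Y$ on $\mathcal E$. This is clear if $\Gamma=0$. Otherwise $D:=D_s(\phi_n,t)$ lies between $\hat D/2$ and $3\hat D/2$.
\begin{itemize}
\item If $D_s(\phi_0,4t)\le D/2$, then \eqref{eq:cut} gives $X\ge tD$, and so $\Omega'X\ge\Gamma/2$.
\item If not, then $\hat D\le4D_s(\phi_0,4t)$, and so $\Gamma\le Y$. By \eqref{eq:cut}, $X\ge-tD$. Hence $\Omega'X\ge-3\Gamma/2\ge\Gamma/2-2Y$.
\end{itemize}
Off $\mathcal E$ we use $\Gamma\le\sqrt d/(Lt)\le1/t_0$, $\Omega'\le1/(Lt^2)$ and $X\ge-t\sqrt d$. They give $\Omega'X\ge\Gamma/2-3/(2t_0)$. Thus $\E[\Omega'X]\ge\frac12\E\Gamma-2\E Y-\frac32$. Inserting this in \eqref{eq:progress} and using Lemma \ref{lem:Y} finishes the step.

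\emph{Step 2: $\Psi(e)\le C(1+\Omega S+\Gamma)$ on $\mathcal E$.}
Put $\delta=e/9\le1$. It suffices to bound $\Psi(\delta)=\delta/(L\tau(\delta))$. If $\delta<2\delta_0$ then $\Psi(\delta)\le2^{4/3}$. So let $\delta\ge2\delta_0$. Then $t_0\le\tau(\delta)\le\tau(\delta_0)=\delta_0/L\le t_J$, and there is an index $i$ with $\tau(\delta)\le t_i\le2\tau(\delta)$. If $\hat D_l<\delta$ for some $l$, then $D_s(\phi_n,t_l)\le3\delta/2=e/6$, and \eqref{eq:dist} gives
\begin{equation}\label{eq:stable}
S\ge t_le/6=\tfrac32t_l\delta .
\end{equation}
Let $j\ge i$ be the least index with $\hat D_j\ge\delta$.
\begin{itemize}
\item If $j=i$, then $\Gamma\ge\gamma(t_i,\delta)\ge\Psi(\delta)/4$.
\item If $j>i$, then $\Gamma\ge\gamma(t_j,\delta)$, so $\Omega\ge1/(L\tau(\delta)t_j)$ by \eqref{eq:weight}. With \eqref{eq:stable} for $l=j-1$ we get $\Omega S\ge\frac34\Psi(\delta)$.
\item If there is no such $j$, then \eqref{eq:stable} for $l=J$ gives $S\ge\delta$. Also $1/\Omega\le\max\{r,\eta\}\le p(1)\le L\tau(\delta)$. Hence $\Omega S\ge\Psi(\delta)$.
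\end{itemize}

Off $\mathcal E$ we have $\Psi(e)\le2^{4/3}/p(1)\le3/t_0$. The two steps now give $\E\Psi(e)\le C$. The last assertion follows from
$\ell(e)\le(1+\Psi(e))\sup_\delta\ell(\delta)\min\{1,p(\delta)\}$.
\end{proof}

\section{Limits of imitation with a solver}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $d$ exceed an absolute constant and let $0<\delta\le1/2400$. For every learner with $Q\ge1$ calls there is an instance with finitely many states and actions on which
\[
\Prob(\err\ge\delta)\ge c\min\{1,p(\delta)\}\times
\begin{cases}1&\text{if }Q\le e^{d/4000},\\ d^{-3}Q^{-10/d}&\text{otherwise.}\end{cases}
\]
\end{theorem}

Theorems \ref{thm:upper} and \ref{thm:lower} combine into our main result.

\begin{corollary}\label{cor:main}
If $CdN^2\log^2(2N)\le Q\le e^{d/4000}$, then for every loss $\ell$,
\[
c\sup_{0<\delta\le1/2400}\ell(\delta)\min\{1,p(\delta)\}\ \le\ R_\ell(Q)\ \le\ C\sup_{0<\delta\le2}\ell(\delta)\min\{1,p(\delta)\}.
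\]
For $\ell(\delta)=\delta^q$ with $q>0$, both sides have the order \eqref{eq:moments}, with constants depending only on $q$.
\end{corollary}

In particular Proposition \ref{prop:wirl} is optimal. Taking $\sigma$ small shows that, for worst-case weights, no number of demonstrations brings the error below a constant with $e^{d/4000}$ calls. The second case of Theorem \ref{thm:lower} shows that improving an exponent of $N$ by a fixed amount requires $N^{\Omega(d)}$ calls as $N\to\infty$, which is the cost of enumeration.

The idea of the proof is as follows. In a fraction $\theta$ of the states, two actions at distance about $\delta$ are tied up to $\theta\delta^2/L$. A pseudorandom bit breaks the tie. Its key affects the demonstrations directly only in those states, and only with size $\theta\delta^2/L$. The noise hides the key as long as $\theta N(\theta\delta^2/L)^2\lesssim\nu^2$, and this is the first term of $p$.

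\subsection*{A set with many near ties}

Let $\varepsilon:=2400\delta\le1$. Consider a discrete set $\mathcal C\subset\R^m$ with a coloring $\chi\colon\mathcal C\to\{\pm1\}$. Let $\Delta(x)$ be the second smallest minus the smallest of the numbers $\|x-c\|^2$, $c\in\mathcal C$. Call $x$ \emph{$y$-split} if each color has a point $c$ with $\|x-c\|^2\le\operatorname{dist}(x,\mathcal C)^2+y\varepsilon^2/m$.

\begin{lemma}\label{lem:net}
Let $0<y\le1$ and $y'\ge y$. There are an $\varepsilon$-separated set $\mathcal C$ with covering radius at most $\varepsilon$, a coloring $\chi$, and a finite set $O\subset\R^m$ such that, for every $x$ and for uniform $o\in O$,
\[
\Prob\big(\Delta(x-o)\le y'\varepsilon^2/m\big)\le2y',\qquad\Prob(x-o\text{ is $y$-split})\ge y/20 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the lift of a maximal $\varepsilon$-separated subset of the torus $\R^m/(4\mathbb Z)^m$. First take $x$ uniform on the torus. Condition on its Voronoi cell $\mathcal V$, and translate the center of the cell to $0$. Let $b$ be the least number with $x\in b\mathcal V$. Then $\Prob(b\le b')=(b')^m$ for $0\le b'\le1$.

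For $c\in\mathcal C\setminus\{0\}$ we have $2x\cdot c\le b\|c\|^2$, that is, $\|x-c\|^2-\|x\|^2\ge(1-b)\|c\|^2$. Equality holds for some $c$ whose cell contains $x/b$, and this $c$ has $\|c\|\le2\varepsilon$. Hence
\[
(1-b)\varepsilon^2\le\Delta(x)\le4(1-b)\varepsilon^2 .
\]
It follows that $\Prob(\Delta\le y'\varepsilon^2/m)\le y'$ and $\Prob(\Delta\le y\varepsilon^2/m)\ge1-e^{-y/4}\ge y/5$.

On the last event the two nearest points are less than $4$ apart, so they are distinct on the torus. Under a random coloring of the points of the torus, $x$ is therefore $y$-split with probability at least $y/10$. Fix a coloring that achieves this. Within a period both events are finite unions of polyhedra, so their Riemann sums converge uniformly over translations. A fine enough grid $O\subset[0,4)^m$ has the stated properties.
\end{proof}

\subsection*{The instances}

Put $k=2\lfloor d/4\rfloor$ and $m=\lceil w^2/4\rceil$, so that $w/2\le\sqrt m\le w$. We use three blocks of coordinates, $\R^k\times\R^m\times\R$, and set the remaining coordinates of the actions and of $\bar\phi$ to zero. Let $\bar\phi=(\bar u,0,1/2)$ and $\phi_0=(u,v,\lambda)$. For now $Z$ is an unconditioned Gaussian vector. The conditioning is restored in Lemma \ref{lem:exp}.

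\begin{definition}
A \emph{key system with gap $g\in(0,1]$} consists of the following.
\begin{itemize}
\item A random $\bar u$ with $\|\bar u\|\le1/2$.
\item A key $K$ and a vector $z_0$, both functions of $(\bar u,u)$, such that $K$ is uniform on a finite set and independent of $U:=u\cdot z_0$.
\item A finite set $I$ with $|I|\ge100N$, and a table of signs $f(\cdot,i)$, $i\in I$, independent of $(\bar u,Z)$.
\item Finite sets $P_i$, determined by $f$, of pairs $(z,e)$ with $\|z\|\le1$ and $e=\pm1$, such that $(z_0,f(K,i))\in P_i$.
\end{itemize}
We require an event of probability at least $0.99$, determined by $(\bar u,u)$, on which $0\le U\le3$ and all the other pairs in every $P_i$ satisfy $u\cdot z\le U-g$.
\end{definition}

Let $0<\theta\le\min\{1,c_1p(\varepsilon)\}$, where $c_1$ is a small absolute constant. Put
\[
\rho=20\sigma\sqrt m,\qquad\beta=\rho g\theta\varepsilon^2/m,\qquad\kappa=3\beta/g\le120\,\theta\varepsilon^2/L .
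\]
Apply Lemma \ref{lem:net} with $y=g\theta$ and $y'=144\theta$. The state $(i,o)$ is uniform on $I\times O$. Let $\mathcal C_o$ be the set of points of $\mathcal C+o$ of norm at most $3$, with their inherited colors, and write $\hat c=(c,-\rho\|c\|^2)$. There are two kinds of actions:
\begin{align*}
\text{plain:}\quad&(0,\hat c),&&c\in\mathcal C_o;\\
\text{keyed:}\quad&\Big(\kappa z,\ \tfrac23\hat c+\tfrac13\hat c'+\big(0,\beta e\chi(c)\big)\Big),&&(z,e)\in P_i,\quad c,c'\in\mathcal C_o,\quad\chi(c')\ne\chi(c).
\end{align*}
Since $\kappa\le120/\sqrt d$, $\beta\le40$ and $\rho\le20$, these vectors have norm at most $400$, and their set has width at most $400w$. We obtain $A(i,o)$ by dividing them by $400$. This does not affect which action is optimal, and formulas for actions below are written before the division.

Let $\mathcal G$ be the intersection of the event of the key system with
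\[
\tfrac14\le\lambda\le1,\qquad\|v\|\le10\sigma\sqrt m,\qquad\|Z\|\le2\sqrt d .
\]
For large $d$ we have $\Prob(\mathcal G)\ge0.96$. Put $x=v/(2\lambda\rho)$, so that $\|x\|\le1$ on $\mathcal G$.

For a sign $e$, the \emph{ideal action} is the best one for $\phi_0$ among the plain actions and the keyed actions formed with the pair $(z_0,e)$. We break ties by a rule that ignores $z_0$. Its kind and its last two blocks are then functions of $(U,v,\lambda,o,e)$. Ties between distinct actions have probability zero.

\begin{lemma}\label{lem:ideal}
Almost surely on $\mathcal G$, the following hold.
\begin{enumerate}
\item[(1)] The optimal action at $(i,o)$ is the ideal action with $e=f(K,i)$.
\item[(2)] If the ideal action is keyed, then $\Delta(x-o)\le144\theta\varepsilon^2/m$. This inequality has probability at most $288\theta$ over $o$.
\item[(3)] If $x-o$ is $g\theta$-split, the middle blocks of the ideal actions for $e=1$ and $e=-1$ are at least $\varepsilon/3$ apart.
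\end{enumerate}
\end{lemma}

\begin{proof}
(1) Replacing another pair by $(z_0,f(K,i))$ gains at least $\kappa g-2\lambda\beta>0$.

(2) A plain action has value $V(c)=\lambda\rho(\|x\|^2-\|c-x\|^2)$. The maximum $V^*$ of $V$ over $\mathcal C+o$ is attained in $\mathcal C_o$. Of two distinct points, one has value at most $V^*-\lambda\rho\Delta(x-o)$. So a keyed action has value at most $V^*-\rho\Delta(x-o)/12+4\kappa$. It can be ideal only if $\Delta(x-o)\le48\kappa/\rho=144\theta\varepsilon^2/m$.

(3) Let $c_+$ and $c_-$ be the points of each color nearest to $x$. They lie within $\sqrt2\varepsilon$ of $x$, and hence in $\mathcal C_o$. One has value $V^*$, and the other has value at least $V^*-\lambda\beta$. Among the keyed actions with $\chi(c)=e$, the best has $(c,c')=(c_e,c_{-e})$, and its value is at least $V^*+\kappa U+\lambda\beta/3$. This exceeds the value of every plain action and of every keyed action with $\chi(c)=-e$. So the middle block is $(2c_e+c_{-e})/3$. The two choices of $e$ differ by $\|c_+-c_-\|/3\ge\varepsilon/3$.
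\end{proof}

It remains to define $\tilde a$. For small $c_1$, the bound $\kappa\le120\theta\varepsilon^2/L$ gives two cases.
\begin{enumerate}
\item[(A)] The second summand of $p(\varepsilon)$ is the larger. Then $\theta^2\varepsilon^2\le4c_1^2L\eta$, and so $288\theta\kappa\le\eta$. On $\mathcal G$, let $\tilde a$ be the optimal action with its first block replaced by zero. Off $\mathcal G$, let it be the optimal action. By Lemma \ref{lem:ideal} this is allowed in Definition \ref{def:model}. Put $\Lambda=0$.
\item[(B)] Otherwise $\theta^3\varepsilon^4\le8c_1^3(Lr)^2$. Let $\tilde a$ be the optimal action, and put $\Lambda=28800\,\theta N\kappa^2d/\nu^2$. Then $\Lambda\le d/2000$.
\end{enumerate}

\subsection*{Hiding the key}

Let $f'(i)$, $i\in I$, be independent fair signs, independent of everything else. For $e(\cdot)$ equal to $f(K,\cdot)$ or $f'$, the experiment $\mathsf E(e)$ runs the learner with the following changes.
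\begin{itemize}
\item The demonstration at $(i,o)$ is the ideal action with sign $e(i)$, plus noise. In case (A) its first block is replaced by zero before the noise is added.
\item The shift $o$ of the fresh state is uniform among those for which $x-o$ is $g\theta$-split.
\end{itemize}
The solver always uses the sets $P_i$. The experiment $\mathsf E^0(e)$ is the same, except that the first block is replaced by zero in both cases. Let $\mathcal F$ be the event that the middle block of the output is at distance at least $\delta$ from that of the ideal action at the fresh state, after the division by $400$.

\begin{lemma}\label{lem:exp}
\begin{enumerate}
\item[(1)] On average over the instance, $\Prob(\err\ge\delta)\ge\frac{g\theta}{20}\big(\Prob_{\mathsf E(f(K,\cdot))}(\mathcal F)-0.04\big)$.
\item[(2)] The event $\mathcal F$ has probability at least $0.47$ in $\mathsf E(f')$ and in $\mathsf E^0(f')$.
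\item[(3)] For either choice of $e$ and every event $\mathcal A$,
\[
\Prob_{\mathsf E(e)}(\mathcal A)\le0.05+\sqrt{\exp(\Lambda)\,\Prob_{\mathsf E^0(e)}(\mathcal A)},\qquad
\big|\Prob_{\mathsf E(e)}(\mathcal A)-\Prob_{\mathsf E^0(e)}(\mathcal A)\big|\le0.05+\sqrt\Lambda .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Conditioning on $\|Z\|\le2\sqrt d$ only increases the probability of a subevent of $\mathcal G$. For every $x$, the fresh shift is split with probability at least $g\theta/20$. Given this, the real run agrees with $\mathsf E(f(K,\cdot))$ on $\mathcal G$, by Lemma \ref{lem:ideal}(1).

(2) With probability at least $0.95$, the event $\mathcal G$ holds and the index $i$ of the fresh state occurs in no demonstration. Fix all the randomness except $f'(i)$. The output is then fixed. By Lemma \ref{lem:ideal}(3), the two equally likely targets are at least $\varepsilon/1200=2\delta$ apart.

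(3) Let $N'$ be the number of demonstrations whose ideal action is keyed. Lemma \ref{lem:ideal}(2) gives $\E[N'1_{\mathcal G}]\le288\theta N$. So $N'\le28800\theta N$ with probability at least $0.95$. Fix all the randomness except the noise in the first block, and suppose that this bound holds. The two experiments then differ by a shift of a Gaussian vector by at most $\sqrt\Lambda$ standard deviations. The likelihood ratio has second moment at most $\exp(\Lambda)$, and the Cauchy--Schwarz inequality gives the first bound. The total variation distance is at most $\sqrt\Lambda$, which gives the second.
\end{proof}

We also use an elementary fact. A normal variable $\zeta$ with mean $b\ne0$ has density at most $1/(2|b|)$ on $[-|b|/2,|b|/2]$, whatever its variance. Hence
\begin{equation}\label{eq:small}
\Prob(|\zeta|\le\alpha|b|)\le\alpha\qquad(0<\alpha\le1/2).
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
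Take $\theta=\min\{1,c_1p(\varepsilon)\}\ge c\min\{1,p(\delta)\}$ and $|I|=100N$. We use key systems in which $K=z_0$ ranges over a set $\mathcal Z$ of unit vectors with
\begin{equation}\label{eq:size}
|\mathcal Z|\ge3\cdot10^4\,Q\,e^{d/2000}.
\end{equation}
The entries $f(z,i)$ are independent fair signs, and $P_i=\{(z,f(z,i)):z\in\mathcal Z\}$.

\emph{Simulating the solver.} Consider a call at the state $(i,o)$ with a weight whose first block is $u'$. List $\mathcal Z$ by decreasing $u'\cdot z$, with ties in lexicographic order. Read the entries $f(z,i)$ in this order until both signs have appeared or the list ends. A keyed action with a later $z$ loses to the action with the same $c,c'$ and an earlier $z$ of the same sign. So the entries read determine the answer.

Let $\mathcal A$ be the event that some entry $f(K,i)$ is read. In $\mathsf E^0(f')$, every entry not read before is a fair sign given the past. A call stops at the latest when two new entries differ, so it reads at most $3$ new entries in expectation. In this experiment the whole run is independent of $K$. Hence $\Prob_{\mathsf E^0(f')}(\mathcal A)\le3Q/|\mathcal Z|$. By Lemma \ref{lem:exp}(3) and \eqref{eq:size}, $\Prob_{\mathsf E(f')}(\mathcal A)\le0.06$.

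Overwriting the row $f(K,\cdot)$ by $f'$ turns $\mathsf E(f')$ into a copy of $\mathsf E(f(K,\cdot))$, and it changes the run only on $\mathcal A$. By Lemma \ref{lem:exp}(2), $\Prob_{\mathsf E(f(K,\cdot))}(\mathcal F)\ge0.41$. By Lemma \ref{lem:exp}(1), some instance has $\Prob(\err\ge\delta)\ge g\theta/60$. It remains to construct the key systems.

\emph{Keys for $Q\le e^{d/4000}$.} Choose $\lceil e^{d/1000}\rceil$ unit vectors with pairwise inner products at most $1/2$. Normalized random sign vectors will do, since each pair fails with probability at most $e^{-k/8}$. Then \eqref{eq:size} holds for large $d$. Let $K$ be uniform and $\bar u=K/2$. The variable $U$ is $\mathcal N(1/2,\sigma^2)$ and independent of $K$. Given $K$ and $z\ne K$, the variable $u\cdot(K-z)$ is normal with mean at least $1/4$ and variance at most $4/d$. It is below $1/8$ with probability at most $e^{-d/512}$. A union bound gives a key system with $g=1/8$.

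\emph{Keys for general $Q$.} Identify $\R^k$ with $\mathbb C^l$, where $l=k/2\ge d/5$, and put $T=\lceil2Q^{1/l}\rceil$. Let $\mathcal Z$ consist of the vectors whose coordinates are $T$-th roots of unity divided by $\sqrt l$. Again \eqref{eq:size} holds. Give $\bar u$ independent coordinates of modulus $1/(2\sqrt l)$ and uniform argument, and let $K$ maximize $u\cdot z$ over $\mathcal Z$. The angle $\alpha_j$ between $u_j$ and $K_j$ is uniform on $[0,\pi/T]$. By rotational symmetry, $K$ is uniform and independent of $U=l^{-1/2}\sum_j|u_j|\cos\alpha_j$, and $0\le U\le\|u\|$. Changing the $j$-th coordinate of $K$ loses at least
\[
2l^{-1/2}|u_j|\sin(\pi/T)\sin(\pi/T-\alpha_j).
\]
By \eqref{eq:small} and a union bound, with probability at least $0.99$ we have $\|u\|\le3$ and, for all $j$, both $|u_j|\ge1/(800l^{3/2})$ and $\pi/T-\alpha_j\ge\pi/(400lT)$. We may thus take $g=cl^{-3}T^{-2}\ge c'd^{-3}Q^{-10/d}$.
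\end{proof}

\section{Limits of imitation for path problems}\label{sec:paths}

The barrier remains when the learner can inspect the feasible sets. In a \emph{path instance}, each state specifies a directed acyclic graph with a source, a sink and a rational vector on each edge. An action is the sum of these vectors along a path from source to sink. The solver is then a shortest path computation.

\begin{assumption}\label{ass}
There are functions $f\colon\{\pm1\}^k\times\{\pm1\}^k\to\{\pm1\}$, computed by circuits of fan-in two and depth $O(\log k)$, with the following property. For a uniform key $K$, polynomially many pairs $(i,f(K,i))$ with independent uniform $i$ cannot be distinguished from uniform pairs, with non-negligible advantage, by circuits of polynomial size.
\end{assumption}

This is the existence of weak pseudorandom functions in $\mathrm{NC}^1$. It follows, for example, from the hardness of learning with errors with a superpolynomial ratio of modulus to noise \cite{BPR}.

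\begin{theorem}\label{thm:paths}
Under Assumption \ref{ass} there is a constant $C_f$, depending only on $f$, with the following property. Let $w=1$ and $0<\delta\le1/2400$. Let the parameters be rationals of polynomial length, with $N$, $\nu$, $1/\sigma$ and $1/\delta$ bounded by any polynomial in $d$. Consider a learner of polynomial size that is given the graphs and reads polynomially many bits of each observation. For all large $d$ there is a path instance with graphs of polynomial size on which
\[
\Prob(\err\ge\delta)\ge d^{-C_f}\min\{1,p(\delta)\}.
\]
\end{theorem}

Since $C_f$ does not depend on $N$, no polynomial-time learner has mean squared error $\mathrm{poly}(d)\,N^{-1/3-c}$ for a fixed $c>0$, even when $\eta=0$, $\nu=1$ and $\sigma=1/d$.

\begin{proof}
By Barrington's theorem \cite{Bar}, a circuit of fan-in two and depth $O(\log k)$ is computed by a layered branching program of width $5$ and polynomial length, in which each layer reads one fixed input bit. Take such a program for $f$ and fix its second argument $i$. There remain $T$ layers with a choice, and they read the key bits $j_1,\dots,j_T$. A path makes choices $\omega\in\{\pm1\}^T$, which need not be consistent, and ends at a node with an output sign $e_i(\omega)$. With $\mathbf e_j$ the standard basis vectors, put
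\[
P_i=\Big\{\Big(\frac1T\sum_{l=1}^T\omega_l\mathbf e_{j_l},\ e_i(\omega)\Big):\omega\in\{\pm1\}^T\Big\},\qquad i\in I=\{\pm1\}^k .
\]
Let $\bar u$ be uniform on $\{\pm1/(2\sqrt k)\}^k$ and $K=\operatorname{sign}(u)$. Then $K$ is uniform and independent of $(|u_j|)_j$. The path that maximizes $u\cdot z$ has $\omega_l=K_{j_l}$. It has sign $f(K,i)$ and value $U=T^{-1}\sum_l|u_{j_l}|$. Every other path loses at least $2\min_j|u_j|/T$. By \eqref{eq:small}, this is a key system with $g=1/(200Tk^2)$.

Let $\theta$ be $\min\{1,c_1p(\varepsilon)\}/d$, rounded down to a power of two. Then $1/\theta$ is polynomially bounded. Since $\Lambda$ is proportional to $\theta^3$, we have $\Lambda\le d^{-2}$.

As $m=1$, Lemma \ref{lem:net} can be made explicit. Take $\mathcal C=\varepsilon\mathbb Z$, colored by parity, so that $\Delta(x)=2\varepsilon\operatorname{dist}(x,\varepsilon\mathbb Z+\varepsilon/2)$. Let $O$ consist of $\lceil4/(g\theta)\rceil$ equally spaced points in the period $[0,2\varepsilon)$. The graph of a state has one edge from source to sink for each plain action. It also contains the branching program, started at the source, and one edge from each final node to the sink for each pair $(c,c')$. Its paths give exactly $A(i,o)$, and its size is polynomial.

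Given the signs $e(i)$ at the $N+1$ random indices, a circuit of polynomial size can simulate $\mathsf E^0(e)$ and test $\mathcal F$, up to a negligible error from rounding the Gaussians. Indeed, it only has to sample $U,v,\lambda$, the shifts and the noise, and none of these depends on $K$. Repeated indices have negligible probability. By Assumption \ref{ass} and Lemma \ref{lem:exp}(2), $\mathcal F$ has probability at least $0.46$ in $\mathsf E^0(f(K,\cdot))$. By Lemma \ref{lem:exp}(3), it has probability at least $0.40$ in $\mathsf E(f(K,\cdot))$. Lemma \ref{lem:exp}(1) gives an instance with $\Prob(\err\ge\delta)\ge g\theta/60$.
\end{proof}

\section{Imitation with unlimited computation}\label{sec:ls}

A standard analysis of least squares on a net, the estimator of \cite{ASS}, shows that the preceding barriers are computational.

\begin{proposition}\label{prop:ls}
There is a learner with $N(7LN^2)^d+1$ calls for which
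\[
\E\,\err^2\le C\Big(\eta+\frac{(\nu^2+d)\log(7LN^2)}N\Big).
\]
\end{proposition}

\begin{proof}
Let $\mathcal M$ be a $1/(LN^2)$-net of $\Phi$ with at most $(7LN^2)^d$ points. Let $\hat\psi\in\mathcal M$ minimize $\sum_n\|a(\psi,s^{(n)})-a^{(n)}\|^2$, and output $a(\hat\psi,s)$. Write $v_\psi(s)=a(\psi,s)-a(\phi_0,s)$. Let $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ be the empirical inner product and norm, averaged over the demonstrations.

The point $\psi_0\in\mathcal M$ nearest to $\phi_0$ has $\gap_s(\phi_0,a(\psi_0,s))\le2/(LN^2)$. By \eqref{eq:dist} with $t=1/(LN)$ and Lemma \ref{lem:div}, $\E\|v_{\psi_0}\|_N^2\le2\,\E\|v_{\psi_0}(s)\|\le20/N$. Compare the objective at $\hat\psi$ and at $\psi_0$. Since $\E\langle\xi,v_{\psi_0}\rangle_N=0$ and $\|v_{\hat\psi}(s)-v_{\psi_0}(s)\|\le2$, we obtain
\[
\tfrac12\E\|v_{\hat\psi}\|_N^2\le\frac{20}N+4\eta+\E\max_{\psi\in\mathcal M}\Big(2\langle\xi,v_\psi\rangle_N-\tfrac12\|v_\psi\|_N^2\Big).
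\]
If $\E e^{X_\psi}\le1$ for all $\psi$, then $\E\max_\psi X_\psi\le\log|\mathcal M|$. This applies to $dN/(4\nu^2)$ times the expression in parentheses. So the last term is at most $4\nu^2\log|\mathcal M|/(dN)$.

Since $\E e^{-X}\le e^{-\E X/2}$ for $X\in[0,1]$, the same fact applies, given $\phi_0$, to $\frac N8\big(\E_s\|v_\psi(s)\|^2-2\|v_\psi\|_N^2\big)$. Hence $\E\,\err^2\le2\E\|v_{\hat\psi}\|_N^2+8\log|\mathcal M|/N$.
\end{proof}

\section{Related work}

\subsection*{Exact experts and reward values}
For exactly optimal experts, Kitaoka \cite{K24,K26} proved that subgradient methods terminate on mixed integer linear programs, and gave explicit iteration bounds in the integer case. Fatemi et al.\ \cite{FMSM} obtained the tight rate $d/N$ for reproducing noiseless actions at new states. In the online problem, the optimal regret in reward values has order $\sqrt d$; see \cite{Sak,Gup}. These results do not bound the error in the actions under observation noise.

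\subsection*{Inverse optimization with noisy data}
Aswani, Shen and Siddiq \cite{ASS} proved that least squares is consistent, and that computing it is NP-hard. Their reduction uses an objective that is nonlinear in the parameter, and it does not exclude other efficient predictors. The closest upper bound we know is that of Li et al.\ \cite{Li} for a Fenchel--Young loss. It is proved for ball constraints under an additional well-specification assumption. With the regularization tuned it also has order $N^{-1/3}$, and it does not address lower bounds. Theorem \ref{thm:upper} covers all compact sets, at the price of perturbing the weight.

\subsection*{Origins of the methods}
That a random objective separates the best solution from its competitors is the principle behind the smoothed analysis of Beier and V\"ocking \cite{BV}. Gaussian smoothing of the optimal value, and the bound on its Laplacian by integration by parts, are familiar from \cite{ALST,Ber}. We have not seen Lemma \ref{lem:coarea} elsewhere. Weighting examples by an inverse margin is used for halfspaces with Massart noise \cite{CKST,DZ}, and our weight $\Omega$ plays a similar role. Hardness of prediction from cryptography goes back to work such as \cite{KV}. Decatur, Goldreich and Ron \cite{DGR} and Servedio \cite{Ser} used slowly revealed secrets to separate computational from statistical sample complexity. Our construction combines this idea with a set that has as many near ties as its Gaussian width permits.

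\section{Conclusion}

\subsection*{Experts that no weight represents}
In the model of Definition \ref{def:model}, the question of Kitaoka and Eto has a sharp answer. If the expert is within $\eta$ of the optimal actions of a perturbed weight, then WIRL imitates within Wasserstein distance $O(\sqrt{L(\eta+r)})$. No learner with $e^{d/4000}$ solver calls improves this by more than a constant factor. In this sense the passage from Lipschitz critics to linear critics costs nothing that an efficient method could recover.

\subsection*{Noisy experts}
Algorithm \ref{alg} has the optimal error probability at every small scale, and the optimal moments of all orders. For the squared loss the efficient rate is $N^{-1/3}$, against $N^{-1}$ up to a logarithm for enumeration.

\subsection*{Cases that remain open}
The dependence on $\nu$ is sharp only for $\nu\ge1$. For smaller noise our upper bounds hold with $\nu$ replaced by $1$, and we do not describe the transition to the noiseless rate. For path instances the exponents are sharp, but the power of $d$ is not. Finally, the hard instances depend on $N$ and contain features of very different sizes. Faster efficient rates may be possible for special families, such as $0$--$1$ programs whose features are the variables themselves.

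\end{document}
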